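# High-Dimensional VARs with Arbitrary Common Factors: Minimax Rates without Restricted Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a sparse vector autoregression (VAR) with $N$ series, $T$ periods and $R$ unobserved common factors. Miao, Phillips and Su bound the estimation errors of the transition matrices and the common component under a restricted strong convexity condition. That condition can fail in the simplest one-factor model, and I remove it. With $K$ nonzero coefficients per equation on average, one convex program estimates the transition matrices at the rate $\{(K+R)\log N/T+R/N\}^{1/2}$. The bound holds simultaneously for all factor paths of polynomial size, so the factors may be weak, nonstationary, numerous and arbitrarily dependent on the errors. For fixed $R\ge3$ and a wide range of $K$ the rate is minimax, and its last term reflects an exact failure of identification. The minimax rate for the common component is $\sqrt K$ times larger.

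**JEL Classification:** C13; C32; C38; C55

**Keywords:** Common factors; Endogeneity; High-dimensional VAR; Minimax rate; Nuclear-norm regularization.

## 1 Introduction

Since Sims (1980), VARs have been a standard description of interdependent time series. Two devices make them usable when there are many series. One summarizes comovement by a few factors (Bernanke et al., 2005). The other assumes sparse transition matrices and penalizes their $\ell_1$ norm (Basu and Michailidis, 2015; Kock and Callot, 2015).

Miao, Phillips and Su (2020; hereafter MPS) combine the two devices. They estimate the stacked transition matrices $B^0$ and the common component $\Theta^0$ by least squares with $\ell_1$ and nuclear-norm penalties. Let $K_a$ be the average number of nonzero coefficients per equation. Their Theorem 3.1, on which their later steps rest, bounds both normalized Frobenius errors by a multiple of

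$$\sqrt{K_a/T}\,\log N+N^{-1/2}+T^{-1/2}.\tag{1.1}$$

The theorem takes a fixed number of stationary factors that are independent of the errors. It also assumes a restricted strong convexity (RSC) condition, which is not derived from the model.

Several papers treat related models. Jalali and Sanghavi (2012) recover a sparse linear system with latent states under incoherence and irrepresentability conditions. Lin and Michailidis (2020) apply sparse plus low-rank estimation to a factor model with serially correlated noise. Fan et al. (2023), Barigozzi et al. (2024), Krampe and Margaritella (2025) and Dijk and Cho (2025) remove principal components and then fit a sparse model. This last approach relies on diverging factor eigenvalues and on orthogonality between factors and errors. In that narrower setting it gives results not sought here: Krampe and Margaritella bound each equation separately with a smaller term in $N$, and Dijk and Cho allow heavier tails.

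This paper determines what can be achieved in the model of MPS without RSC. First, I estimate $B^0$ at the rate

$$\varepsilon_{NT}=\sqrt{\frac{(K_a+R)\log N}{T}+\frac RN}.\tag{1.2}$$

For fixed $R$ and $K_a\ge1$, this improves the first term of (1.1) by the factor $\sqrt{\log N}$. No condition is placed on the strength, number, dynamics or exogeneity of the factors, and no upper bound on $K_a$ is needed. Second, if each equation has at most $K$ nonzero coefficients and the series have bounded mean squares, I estimate $\Theta^0$ at the rate $\sqrt K\varepsilon_{NT}$. Third, I prove matching lower bounds, which hold even for strong, exogenous Gaussian factors. In particular, no estimator of $\Theta^0$ can satisfy (1.1) in general once RSC is dropped.

The estimator modifies that of MPS with two known devices. It caps the singular values of the regressors by the trim transform of Ćevid et al. (2020). It also constrains one component in the norm dual to the other's penalty, as do Agarwal et al. (2012). The difficulty in a VAR is that the regressors contain the whole past of the factors, so both the regressors and the transform can be correlated with the errors. Lemma A.3 handles this. It shows that a distributed lag of $R$ factors correlates with the errors hardly more than a matrix of rank $R$ can.

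Section 2 presents the model. Section 3 gives the estimators and the upper and lower bounds, and Section 4 concludes. All proofs are in the Appendix. Numbered items of MPS refer to their July 2020 discussion paper.

### 1.1 Notation

For a vector, $|v|$ and $|v|_1$ are the Euclidean and $\ell_1$ norms. For a matrix, $\|M\|_{\rm op}$, $\|M\|_F$, $\|M\|_*$ and $\|M\|_{\max}$ are the operator, Frobenius, nuclear and entrywise maximum norms. Further, $|M|_1$ is the sum of the absolute entries, $M_{*,j}$ is column $j$, $\mathbb P_M$ projects on the column space, and $\langle M,M_1\rangle=\mathrm{tr}(M'M_1)$. Minimum and maximum are written $\wedge$ and $\vee$.

Throughout, $N\ge3$ and $\gamma=\sqrt{\log N/T}$. The positive constants $c,C$ may change between occurrences. They depend only on $p$, the constants in the assumptions, and the tuning constants.

## 2 Model

The process satisfies

$$Y_t=\sum_{l=1}^pA_l^0Y_{t-l}+\Lambda^0f_t^0+u_t,\qquad t\in\mathbb Z,\tag{2.1}$$

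where $Y_t\in\mathbb R^N$, $f_t^0\in\mathbb R^R$ and $R\ge1$. The order $p$ is fixed, and $Y_{1-p},\dots,Y_T$ are observed.

Let $\mathbf Y$, $\Theta^0$ and $\mathbf U$ have rows $Y_t'$, $(\Lambda^0f_t^0)'$ and $u_t'$ for $t=1,\dots,T$. A subscript $-s$ lags every row by $s$ periods. With $\mathbf X=(\mathbf Y_{-1},\dots,\mathbf Y_{-p})$ and $B^0=(A_1^0,\dots,A_p^0)'$, the model is

$$\mathbf Y=\mathbf XB^0+\Theta^0+\mathbf U.\tag{2.2}$$

A static factor model with VAR idiosyncratic components is a special case, with current and lagged factors stacked in $f_t^0$.

### 2.1 Stability and size conditions

Define $\Psi_0=I_N$ and $\Psi_s=\sum_{l=1}^{p\wedge s}A_l^0\Psi_{s-l}$. I work with the causal solution $Y_t=\sum_{s\ge0}\Psi_s(\Lambda^0f_{t-s}^0+u_{t-s})$. Fix $q>4$, $\rho\in(0,1)$, $\underline c>0$ and $\bar c\ge2$.

**Assumption 1.** *(i) $u_t=C^{(u)}\epsilon_t$ for a nonrandom matrix $C^{(u)}$. The entries of the $\epsilon_t$ are i.i.d. across coordinates and dates, with mean zero, variance one and $L^q$ norm at most $\bar c$. The eigenvalues of $\Sigma_u=C^{(u)}C^{(u)\prime}$ lie in $[\underline c,\bar c]$.*

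*(ii) $\|\Psi_s\|_{\rm op}\le\bar c\rho^s$ for all $s\ge0$.*

**Assumption 2.** *$\|\Theta_{-s}^0\|_F\le(N+s)^{\bar c}\sqrt T$ for all $s\ge0$.*

Assumption 1 is part of Assumption A.1 of MPS. Solving the recursion for the $A_l^0$ shows that $\|B^0\|_{\rm op}\le\bar b$ for a constant $\bar b=\bar b(p,\bar c)$.

Assumption 2 restricts only the size of the realized common component. It allows the factors and loadings to be functions of past, present or future errors. If the entries of $\Lambda^0f_t^0$ have bounded second moments, as in MPS, Markov's inequality shows that it fails with probability at most $\sum_sCN(N+s)^{-4}\le CN^{-2}$.

As in MPS, $K_a$ may be read as the number of nonzero entries of $B^0$ divided by $N$. The proofs use only

$$\frac1N\sum_{j,i}\Big(\frac{|B_{ji}^0|}{\gamma}\wedge1\Big)\le K_a,\tag{2.3}$$

so approximate sparsity is also covered.

### 2.2 Failure of restricted strong convexity

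Assumption A.2 of MPS requires $\|\mathbf X\Delta_1+\Delta_2\|_F^2\ge c(T\|\Delta_1\|_F^2+\|\Delta_2\|_F^2)$ on a cone. When $B^0=0$, the cone used in their proof is

$$\frac{\gamma_1|\Delta_1|_1}{N}+\frac{\gamma_2\|\Delta_2-\mathcal P\Delta_2\|_*}{\sqrt{NT}}\le\frac{3\gamma_2\|\mathcal P\Delta_2\|_*}{\sqrt{NT}}.\tag{2.4}$$

Here $\gamma_1\asymp T^{-1/2}\log N$, $\gamma_2\asymp N^{-1/2}+T^{-1/2}$, and $\mathcal P\Delta=\mathbb P_{F^0}\Delta\mathbb P_{\Lambda^0}$ with $F^0=(f_1^0,\dots,f_T^0)'$.

**Proposition 2.1.** *Let $p=R=1$, $B^0=0$, $\Lambda^0=(1,\dots,1)'$ and $u_t\sim N(0,I_N)$. Let $f_t^0$ be a stationary Gaussian AR(1), independent of the errors, with coefficient $0.6$ and variance one. If $T/(N\log^2N)\to\infty$, then with probability tending to one the cone (2.4) contains a nonzero pair with $\mathbf X\Delta_1+\Delta_2=0$.*

## 3 Estimation method and theoretical results

### 3.1 First-step estimator

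The first step estimates $B^0$. It uses neither $R$ nor $K_a$.

**First-step estimator:** *Let $\tau=c_2\sqrt{N+T}$ and $\lambda=(1+2\bar b)\tau$.*

1. *From the singular value decomposition $\mathbf X=\sum_k\sigma_k\mathbf l_k\mathbf r_k'$, form*
$$S=I_T-\sum_{k:\sigma_k>\tau}(1-\tau/\sigma_k)\,\mathbf l_k\mathbf l_k'.$$
2. *Let $(\hat B,\hat L)$ minimize*
$$\tfrac12\|S(\mathbf Y-\mathbf XB)-L\|_F^2+c_1T\gamma|B|_1+\lambda\|L\|_*\tag{3.1}$$
*over $L\in\mathbb R^{T\times N}$ and $B$ with $\|B\|_{\rm op}\le\bar b$.*

**Remark 3.1.** The program is convex. The singular values of $S\mathbf X$ are $\sigma_k\wedge\tau$, so every feasible $B$ satisfies $\|S\mathbf X(B-B^0)\|_{\rm op}\le2\bar b\tau$. The nuclear-norm penalty therefore absorbs the interaction between the two components, which MPS control by assuming RSC.

#### 3.1.1 Non-asymptotic results for the first-step estimator

**Theorem 3.1.** *Suppose that Assumption 1 holds and that $c_1,c_2$ are sufficiently large constants. There is an event $\mathcal E$, determined by the errors and $B^0$ alone, with*

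$$P(\mathcal E)\ge1-C\big(NT^{1-q/4}+N^{-1}\log N\big),$$

*on which the following holds. For every $R$, and all loadings and factor paths satisfying Assumption 2,*

$$N^{-1/2}\|\hat B-B^0\|_F\le C\varepsilon_{NT}.$$

Compared with the bound for $B^0$ in Theorem 3.1 of MPS, this dispenses with RSC and with their assumed bound on $\|\mathbf U\|_{\rm op}$. It also drops the linear-process structure of the factors, their independence from the errors, and the boundedness of $R$. When $N\asymp T$, the failure probability vanishes for $q>8$, whereas theirs needs $q\ge12$.

### 3.2 Second-step estimator

The matrix $\hat L$ targets $S\Theta^0$, so another step is needed for $\Theta^0$. Suppose that each column of $B^0$ has at most $K$ nonzero entries, where $K\ge1$ is known.

**Second-step estimator:** *Form $\dot B$ by keeping the $K$ entries of largest magnitude in each column of $\hat B$. Form $\hat\Theta$ by replacing each singular value $\sigma$ of $\mathbf Y-\mathbf X\dot B$ with $(\sigma-\tau)\vee0$.*

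#### 3.2.1 Non-asymptotic results for the second-step estimator

Let $\phi$ be the maximum of $|\mathbf Xv|^2/T$ over unit vectors with at most $2K$ nonzero entries.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, on $\mathcal E$,*

$$(NT)^{-1/2}\|\hat\Theta-\Theta^0\|_F\le C(1+\sqrt\phi)\,\varepsilon_{NT}.$$

*If $\max_j|\mathbf X_{*,j}|^2\le CT$, the right side is at most $C\sqrt K\varepsilon_{NT}$.*

For bounded $K$ and $R$ this improves (1.1). For growing $K$ it can be larger than (1.1), and the next theorem shows that the loss is unavoidable.

### 3.3 Lower bounds

Let $\mathcal G(K,R)$ consist of the models (2.1) with the following properties.

- $A_l^0=0$ for $l\ge2$, $(A_1^0)^2=0$ and $\|A_1^0\|_{\rm op}\le1/2$. Each row of $A_1^0$ has at most $K$ nonzero entries.
- The errors are i.i.d. $N(0,\Sigma_u)$, with the eigenvalues of $\Sigma_u$ in $[1/4,2]$.
- There are at most $R$ factors. They form a centered Gaussian MA(1) process, independent of the errors, with $\|Ef_t^0f_t^{0\prime}\|_{\rm op}\le2$.
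- The rows of $\Lambda^0$ and $A_1^0\Lambda^0$ have norm at most $2$.

For fixed $R$, these models satisfy Assumption A.1 of MPS with common constants, for every $q$.

**Theorem 3.3.** *Let $K\ge1$, $R\ge3$, $N\ge32KR$ and $T\ge(K\log N)\vee\log^3N$. There is $c>0$, depending only on $p$, such that for any estimators $\check B$ and $\check\Theta$,*

$$\sup_{\mathcal G(K,R)}P\left\{\frac{\|\check B-B^0\|_F}{\sqrt N}\ge c\left[\sqrt{\frac{K\log(N/K)}T}+\sqrt{\frac RN}\right]\right\}\ge\frac1{10},$$

$$\sup_{\mathcal G(K,R)}P\left\{\frac{\|\check\Theta-\Theta^0\|_F}{\sqrt{NT}}\ge c\left[\Big(K\sqrt{\frac{\log(1+N/K^2)}T}\wedge1\Big)+\sqrt{\frac{KR}N}\right]\right\}\ge\frac1{10}.$$

To compare the bounds, fix $R\ge3$ and $\delta>0$, and let $N\to\infty$ at most polynomially in $T$. In $\mathcal G(K,R)$ each series is Gaussian with bounded spectral density, so $\max_j|\mathbf X_{*,j}|^2\le CT$ with probability tending to one. Theorems 3.1–3.3 then give the following minimax rates, up to constants.

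| Target | Minimax rate | Range |
|---|---|---|
| $B^0$ | $\sqrt{K\log N/T}+N^{-1/2}$ | $K\le N^{1-\delta}$ and $K\log N\le T$ |
| $\Theta^0$ | $K\sqrt{\log N/T}+\sqrt{K/N}$ | $K\le N^{1/2-\delta}$ and $K^2\log N\le T$ |

For fixed $R$, the factors used in the proof are pervasive. Weak or endogenous factors are therefore no harder, in minimax rate, than strong exogenous ones. The terms that do not decrease with $T$ come from two models with exactly the same law.

The rate for $\Theta^0$ is of larger order than (1.1) when $K/\log^2N\to\infty$. The same is true when $K\to\infty$ and $T/(N\log^2N)\to\infty$. Uniformly consistent estimation of $\Theta^0$ already fails at $K\asymp\sqrt{T/\log N}$, provided $K\le N^{1/2-\delta}$, although $B^0$ can be estimated consistently whenever $K=o(T/\log N)$.

## 4 Conclusion

Capping the singular values of the regressors and bounding the operator norm of the coefficients makes $\ell_1$-nuclear-norm estimation valid without RSC, whatever process generates the factors. The resulting rates are minimax in the ranges above, and they differ between the transition matrices and the common component.

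Some questions remain. I have not shown that the term $R\log N/T$ is necessary when it dominates (1.2), and the lower bounds do not cover $R\le2$. The tuning constants depend on the constants in the assumptions. Data-driven tuning and inference on individual coefficients are left for further work.

# APPENDIX

## A Proofs of the main results

**Proof of Proposition 2.1.** Let $\iota$ be the vector of ones, $e_1$ the first coordinate vector, and $x=\mathbf X_{*,1}$. Take $\Delta_1=e_1\iota'$ and $\Delta_2=-x\iota'$, so that $\mathbf X\Delta_1+\Delta_2=0$. Condition (2.4) becomes

$$\gamma_1/\gamma_2+T^{-1/2}|x-\mathbb P_{F^0}x|\le3T^{-1/2}|\mathbb P_{F^0}x|.$$

By the ergodic theorem, $|x|^2/T\to2$ and $|\mathbb P_{F^0}x|^2/T\to0.36$. Also $\gamma_1/\gamma_2\to0$. The two sides converge in probability to $\sqrt{1.64}$ and $1.8$, and $\sqrt{1.64}<1.8$. ∎

### A.1 Theoretical analysis of the first-step estimator

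Let $n=Np$ and $m=\lceil c_3\log N\rceil$. The constant $c_3$ is chosen so large that $m\ge p$ and

$$2p\bar c\sum_{s\ge m}\rho^s(N+s+p)^{\bar c}\le N^{-1/2}.\tag{A.1}$$

Write $\mathbf X=\mathbf X^u+\mathbf X^f+\mathbf E$. The $l$th blocks of $\mathbf X^u$ and $\mathbf X^f$ are

$$\sum_{s=0}^{m-1}\mathbf U_{-l-s}\Psi_s'\qquad\text{and}\qquad\sum_{s=0}^{m-1}\Theta_{-l-s}^0\Psi_s',$$

and $\mathbf E$ collects the terms with $s\ge m$. The matrix $\mathbf X^f$ involves fewer than $m+p$ lags of the factors, so its rank is at most $2mR$. Let $\mathbf H$ be the matrix with rows

$$(u_t',u_{t-1}',\dots,u_{t-m+1}'),\qquad1-m-p\le t\le T+m-1.$$

Three lemmas precede the proof of Theorem 3.1. Their constants do not depend on $c_1$ or $c_2$.

**Lemma A.1.** *Let $x_1,x_2,\dots$ be i.i.d. copies of $x=M\epsilon\in\mathbb R^d$, where the entries of $\epsilon$ are as in Assumption 1(i) and the eigenvalues of $MM'$ lie in $[\underline c,\bar c]$. For $k\le\bar k$, with probability at least $1-d^{-1}-C\bar k^{1-q/4}$,*

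$$\Big\|\sum_{j\le k}(x_jx_j'-MM')\Big\|_{\rm op}\le C\big(d+\sqrt{d\bar k}\big).$$

**Proof.** The inequalities of Whittle (1960) give

$$E|a'\epsilon|^q\le C|a|^q,\qquad E|\epsilon'Q\epsilon-\mathrm{tr}\,Q|^{q/2}\le C\|Q\|_F^{q/2}.$$

Put $k_1=\bar k\vee2d$. The second inequality with $Q=M'M$, and a union bound, give $\max_{j\le k_1}|x_j|^2\le\bar cd+\sqrt{dk_1}$ except with probability $Ck_1^{1-q/4}$.

Tikhomirov (2018) proves the following for $k\ge2d$ i.i.d. centered isotropic vectors $z_j\in\mathbb R^d$ whose one-dimensional marginals have bounded $q$th moments, $q>4$. With probability at least $1-1/d$,

$$\Big\|\sum_{j\le k}(z_jz_j'-I_d)\Big\|_{\rm op}\le C\Big(\max_{j\le k}|z_j|^2+\sqrt{dk}\Big).$$

For $k\ge2d$, apply this to $z_j=(MM')^{-1/2}x_j$. For $k<2d$, apply it to $2d$ vectors and use $0\preceq\sum_{j\le k}x_jx_j'\preceq\sum_{j\le2d}x_jx_j'$. ∎

**Lemma A.2.** *Under Assumption 1, the following hold on an event $\mathcal E$ with the probability stated in Theorem 3.1.*

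*(i) $\|\mathbf U\|_{\rm op}+\|\mathbf X^u\|_{\rm op}\le C\sqrt{N+T}$, and $\|\mathbf U_{-s}\|_F\le(N+s)^2\sqrt T$ for all $s\ge0$.*

*(ii) $\|\mathbf X^{u\prime}\mathbf U\|_{\rm op}\le C\sqrt{N(N+T)}$.*

*(iii) $\|\mathbf X^{u\prime}\mathbf U\|_{\max}\le C_0T\gamma$ for a constant $C_0$.*

*(iv) $|v|\le C(T^{-1/2}|\mathbf X^uv|+\gamma|v|_1)$ for all $v\in\mathbb R^n$.*

*(v) $\|\mathbf H\|_{\rm op}^2\le C(T+N\log N)$.*

**Proof.** (i) Apply Lemma A.1 to $u_{1-m-p},\dots,u_T$. This bounds $\|\mathbf U_{-s}\|_{\rm op}$ by $C\sqrt{N+T}$ for all $0\le s\le m+p$. Summability of $\|\Psi_s\|_{\rm op}$ gives the bound for $\mathbf X^u$. By Markov's inequality, the Frobenius bounds fail with total probability at most $CN^{-2}$.

(ii) Fix $1\le s\le m+p$, and split the dates $1,\dots,T$ by the parity of $\lfloor(t-1)/s\rfloor$. Within each class the vectors $(u_{t-s}',u_t')'$ are i.i.d. with block-diagonal covariance. Lemma A.1 with $d=2N$ and $\bar k=T$ gives $\|\mathbf U_{-s}'\mathbf U\|_{\rm op}\le C(N+\sqrt{NT})$. Now sum against the $\Psi_s$. The failure probability is at most $Cm(N^{-1}+T^{1-q/4})$.

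(iii) Let $V_t\ge0$ be i.i.d. with $EV_t^{q/4}\le1$, and let $z\ge1$. Then

$$P\Big(\sum_{t\le T}V_t>2Tz\Big)\le CT^{1-q/4}z^{-q/4}.\tag{A.2}$$

For $q\le8$ this follows from the bound $E|\sum_t(V_t-EV_t)|^{q/4}\le CT$ of von Bahr and Esseen (1965). For $q>8$, the Fuk–Nagaev inequality (Nagaev, 1979) bounds the probability by $CT(Tz)^{-q/4}+e^{-cTz^2}$, which suffices.

Each coordinate of $\Psi_su_t$ has $L^q$ norm at most $C\rho^s$. Apply (A.2) to its normalized fourth power, with $z=\rho^{-2s}$. A given column of $\mathbf U_{-l-s}\Psi_s'$ then has $\ell_4$ norm at most $C\rho^{s/2}T^{1/4}$, except with probability $CT^{1-q/4}\rho^{sq/2}$. Sum over the columns, over $0\le l\le p$ and over $s$. Except with probability $CNT^{1-q/4}$,

$$\text{every column of }\mathbf X^u\text{ and of }\mathbf U\text{ has }\ell_4\text{ norm at most }CT^{1/4}.\tag{A.3}$$

Each entry of $\mathbf X^{u\prime}\mathbf U$ is a square-integrable martingale sum $M_T$. On (A.3), the Cauchy–Schwarz inequality bounds its quadratic variation $[M]_T$ and its predictable variation $\langle M\rangle_T$ by $CT$. Theorem 2.1 of Bercu and Touati (2008) states that

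$$P\big(|M_T|\ge x,\ [M]_T+\langle M\rangle_T\le y\big)\le2e^{-x^2/(2y)}.$$

Take $x=C_0\sqrt{T\log N}$ with $C_0$ large. A union bound over the $pN^2$ entries adds a failure probability of at most $C/N$.

(iv) The argument combines a martingale small-ball bound, as in Simchowitz et al. (2018), with Maurey's sampling argument, as in Oliveira (2016). The claim is trivial if $T\le C\log N$, so assume that $T/\log N$ exceeds a large constant.

Fix a unit vector $v=(v_1',\dots,v_p')'$. Entry $t$ of $\mathbf X^uv$ equals $\zeta_t=\sum_{j=1}^pa_j'u_{t-j}$ plus a function of the errors dated before $t-p$, where $a_j=\sum_{l\le j}\Psi_{j-l}'v_l$. The map $v\mapsto(a_1,\dots,a_p)$ is block triangular, with identity diagonal and bounded blocks, so its inverse is bounded. Hence $E\zeta_t^2\ge c$ and $E\zeta_t^4\le C$.

The Paley–Zygmund inequality gives $P(|\zeta_t+z|\ge c)\ge c$ uniformly in $z\in\mathbb R$. Apply the Azuma–Hoeffding inequality to the corresponding indicators at $t=p,2p,\dots$. This yields

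$$P(|\mathbf X^uv|^2<cT)\le e^{-cT}.$$

Let $k=\lfloor c'T/\log N\rfloor\wedge n$. Cover the unit sphere of each support of size $k$ at accuracy $c''/\sqrt n$. This takes at most $e^{Ck\log N}$ points in total. On (A.3), the columns of $\mathbf X^u$ have Euclidean norm at most $C\sqrt T$, so $\|\mathbf X^u\|_{\rm op}\le C\sqrt{nT}$. Choose first $c''$ and then $c'$ small. Outside a further event of probability $1/N$, all $k$-sparse vectors satisfy $|\mathbf X^uv|^2\ge cT|v|^2$.

If $k=n$, this proves the claim. Otherwise, given $v\ne0$, let $\tilde v$ be the average of $k$ independent vectors, each equal to $|v|_1\mathrm{sgn}(v_j)e_j$ with probability $|v_j|/|v|_1$. Then $\tilde v$ is $k$-sparse with mean $v$. Taking expectations over $\tilde v$ only,

$$cT|v|^2\le cT\,E|\tilde v|^2\le E|\mathbf X^u\tilde v|^2\le|\mathbf X^uv|^2+CT|v|_1^2/k.$$

Since $1/k\le C\gamma^2$, the claim follows.

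(v) Cover the row dates of $\mathbf H$ by at most $T/m+4$ consecutive runs of length $m$, with run $j$ starting at $t_j$. Fix $y=(y_0',\dots,y_{m-1}')'$. For the $2m$ frequencies $\omega=0,\pi/m,\dots,(2m-1)\pi/m$, define

$$d_j(\omega)=(2m)^{-1/2}\sum_{s=0}^{2m-1}e^{-\mathrm is\omega}u_{t_j-m+s},\qquad\hat y(\omega)=\sum_{s=0}^{m-1}e^{-\mathrm is\omega}y_s.$$

The entries of $\mathbf Hy$ in run $j$ are among the entries of the circular convolution of $(u_{t_j-m},\dots,u_{t_j+m-1})$ with $y$ padded by zeros. By Parseval's identity,

$$|\mathbf Hy|^2\le\sum_\omega\sum_j|d_j(\omega)'\hat y(\omega)|^2,\qquad\sum_\omega|\hat y(\omega)|^2=2m|y|^2.$$

Thus $\|\mathbf H\|_{\rm op}^2\le2m\max_\omega\|D(\omega)\|_{\rm op}^2$, where $D(\omega)$ has rows $d_j(\omega)'$.

Separate real from imaginary parts, and even from odd $j$. Each of the four resulting matrices has i.i.d. rows with covariance $w\Sigma_u$ for some $w\in[0,1]$. After rescaling when $w>0$, Lemma A.1 gives $\|D(\omega)\|_{\rm op}^2\le C(N+T/m)$, which proves the bound. The total failure probability is at most $Cm\{N^{-1}+(T/m)^{1-q/4}\}$. This has the stated order because $m^{q/4}\le CN$. ∎

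Put $\nu^2=R(T+N\log N)$. The next lemma uses the classical fact from system identification that stacking lags of a filtered series adds little rank.

**Lemma A.3.** *On $\mathcal E$, for every factor path and every $\Gamma\in\mathbb R^{n\times N}$:*

*(i) $|\langle\mathbf X^f\Gamma,\mathbf U_{-s}\rangle|\le C\nu\|\mathbf X^f\Gamma\|_F$ for $0\le s\le m+p$;*

*(ii) $|\langle\mathbf X^f\Gamma,\mathbf X^u\Gamma\rangle|\le C\nu\|\Gamma\|_{\rm op}\|\mathbf X^f\Gamma\|_F$.*

**Proof.** (i) Let $z_t'$ be row $t$ of $\mathbf X^f\Gamma$, and set $z_t=0$ outside $1\le t\le T$. Let $Z$ have rows $(z_t',\dots,z_{t-m+1}')$ for $1\le t\le T+m-1$. Each $z_t$ appears $m$ times, so $\|Z\|_F=\sqrt m\|\mathbf X^f\Gamma\|_F$.

For $m\le t\le T$, row $t$ of $Z$ is one fixed linear function of $(f_{t-1}^0,\dots,f_{t-2m-p+2}^0)$. There are at most $2m$ other rows. Hence $\mathrm{rank}(Z)\le(2m+p)R+2m\le5mR$.

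Let $\mathbf H_s$ consist of the rows of $\mathbf H$ dated $1-s,\dots,T+m-1-s$. Then

$$m\,|\langle\mathbf X^f\Gamma,\mathbf U_{-s}\rangle|=|\langle Z,\mathbf H_s\rangle|\le\sqrt{5mR}\,\sqrt m\,\|\mathbf X^f\Gamma\|_F\,\|\mathbf H\|_{\rm op}.$$

Divide by $m$ and apply Lemma A.2(v).

(ii) Let $\Gamma_l$ be the $l$th $N\times N$ block of $\Gamma$. Then

$$\langle\mathbf X^f\Gamma,\mathbf X^u\Gamma\rangle=\sum_{l=1}^p\sum_{s=0}^{m-1}\langle\mathbf X^f\Gamma\Gamma_l'\Psi_s,\ \mathbf U_{-l-s}\rangle.$$

Apply (i) with $\Gamma\Gamma_l'\Psi_s$ in place of $\Gamma$, and sum using Assumption 1(ii). ∎

**Proof of Theorem 3.1.** Work on $\mathcal E$. The rest of the argument is deterministic.

Assumption 2, Lemma A.2(i) and (A.1) give $\|\mathbf E\|_F\le\sqrt{T/N}$. Choose $c_1\ge2C_0$, and choose $c_2$ so large that

$$\tau\ge\|\mathbf U\|_{\rm op}\vee\big(\|\mathbf X^u\|_{\rm op}+\|\mathbf E\|_{\rm op}\big).$$

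Note that $R\tau^2\le C\nu^2$. Write $\Delta=\hat B-B^0$ and $\vartheta=\|S\mathbf X\Delta\|_F$. The constraint gives $\|\Delta\|_{\rm op}\le2\bar b$.

*Step 1: Move the transform to the coefficients.* Since $\|\mathbf X-\mathbf X^f\|_{\rm op}\le\tau$, Weyl's inequality shows that at most $2mR$ singular values of $\mathbf X$ exceed $\tau$. Define

$$\Xi=\sum_{k:\sigma_k>\tau}(1-\tau^2/\sigma_k^2)\,\mathbf r_k\mathbf r_k'\Delta,\qquad\Gamma=\Delta-\Xi.$$

The singular value decomposition gives

$$S^2\mathbf X\Delta=\mathbf X\Gamma,\qquad\|\Gamma\|_{\rm op}\le2\bar b,\qquad\mathrm{rank}(\Xi)\le2mR,\qquad\tau\|\Xi\|_F\le\vartheta.\tag{A.4}$$

*Step 2: Establish curvature.* Because $\|S\|_{\rm op}\le1$, we have $\|\mathbf X\Gamma\|_F\le\vartheta$. Hence $\|\mathbf X^u\Gamma+\mathbf X^f\Gamma\|_F\le\vartheta+C\nu$. Expanding the square and using Lemma A.3(ii),

$$\|\mathbf X^u\Gamma\|_F^2+\|\mathbf X^f\Gamma\|_F^2\le(\vartheta+C\nu)^2+C\nu\|\mathbf X^f\Gamma\|_F.$$

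Also $\|\mathbf X^u\Xi\|_F\le\tau\|\Xi\|_F\le\vartheta$. Therefore

$$\|\mathbf X^f\Gamma\|_F+\|\mathbf X^u\Delta\|_F\le C(\vartheta+\nu).\tag{A.5}$$

Each column $v$ of $\Delta$ has $|v|\le2\bar b$. Multiplying Lemma A.2(iv) by $T|v|$ and using Young's inequality gives $T|v|^2\le C(|\mathbf X^uv|^2+T\gamma|v|_1)$. Summing over the columns and using (A.5),

$$T\|\Delta\|_F^2\le C\big(\vartheta^2+\nu^2+T\gamma|\Delta|_1\big).\tag{A.6}$$

*Step 3: Bound the noise term.* By (A.4),

$$\langle S\mathbf X\Delta,S\mathbf U\rangle=\langle\Delta,\mathbf X^{u\prime}\mathbf U\rangle-\langle\Xi,\mathbf X^{u\prime}\mathbf U\rangle+\langle\mathbf X^f\Gamma,\mathbf U\rangle+\langle\mathbf E\Gamma,\mathbf U\rangle.$$

The four terms are bounded in absolute value as follows.

- The first is at most $C_0T\gamma|\Delta|_1$, by Lemma A.2(iii).
- The second is at most $C\sqrt{2mR}\,(\vartheta/\tau)\sqrt{N(N+T)}\le C\nu\vartheta$, by (A.4) and Lemma A.2(ii).
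- The third is at most $C\nu(\vartheta+\nu)$, by Lemma A.3(i) and (A.5).
- The fourth is at most $2\bar b\sqrt{T/N}\cdot\sqrt N\tau\le C\nu^2$.

Consequently

$$\langle S\mathbf X\Delta,S\mathbf U\rangle\le C_0T\gamma|\Delta|_1+\vartheta^2/4+C\nu^2.\tag{A.7}$$

*Step 4: Compare objective values.* Put $L^0=S\Theta^0$, which has rank at most $R$, and $\Delta_L=\hat L-L^0$. The pair $(B^0,L^0)$ is feasible in (3.1), so

$$\begin{aligned}\tfrac12\vartheta^2+\tfrac12\|\Delta_L\|_F^2\le{}&\langle S\mathbf X\Delta,S\mathbf U\rangle+c_1T\gamma\big(|B^0|_1-|\hat B|_1\big)\\&+\langle S\mathbf U-S\mathbf X\Delta,\Delta_L\rangle+\lambda\big(\|L^0\|_*-\|\hat L\|_*\big).\end{aligned}\tag{A.8}$$

Let $\Delta_\perp=(I-\mathbb P_{L^0})\Delta_L(I-\mathbb P_{L^{0\prime}})$. Then $\|L^0+\Delta_\perp\|_*=\|L^0\|_*+\|\Delta_\perp\|_*$. The matrix $\Delta_L-\Delta_\perp$ has rank at most $2R$ and Frobenius norm at most $\|\Delta_L\|_F$. Since $\|S\mathbf U-S\mathbf X\Delta\|_{\rm op}\le\lambda$, the second line of (A.8) is at most

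$$\lambda\big(\|\Delta_L\|_*+\|L^0\|_*-\|\hat L\|_*\big)\le2\lambda\sqrt{2R}\,\|\Delta_L\|_F\le\tfrac12\|\Delta_L\|_F^2+4R\lambda^2.$$

Next, split the entries according to whether $|B_{ji}^0|>\gamma$. By (2.3),

$$|B^0|_1-|\hat B|_1\le-|\Delta|_1+2\sqrt{NK_a}\,\|\Delta\|_F+2\gamma NK_a.$$

Insert these two bounds and (A.7) into (A.8). As $c_1\ge2C_0$,

$$\vartheta^2+T\gamma|\Delta|_1\le C\big(T\gamma\sqrt{NK_a}\,\|\Delta\|_F+T\gamma^2NK_a+\nu^2\big).$$

Together with (A.6), this gives $\|\Delta\|_F^2\le C(NK_a\gamma^2+\nu^2/T)=CN\varepsilon_{NT}^2$. ∎

### A.2 Theoretical analysis of the second-step estimator

**Proof of Theorem 3.2.** Each column of $\dot B$ is a best $K$-sparse approximation of the corresponding column of $\hat B$. Hence $\|\dot B-B^0\|_F\le2\|\hat B-B^0\|_F$. The columns of $\dot B-B^0$ are $2K$-sparse, so

$$\|\mathbf X(\dot B-B^0)\|_F\le C\sqrt{NT\phi}\,\varepsilon_{NT}.$$

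Let $\mathcal T$ denote soft thresholding of singular values at $\tau$. It is the proximal map of $\tau\|\cdot\|_*$, so it is nonexpansive in Frobenius norm. Since $\|\mathbf U\|_{\rm op}\le\tau$, the matrix $\mathcal T(\Theta^0+\mathbf U)$ has rank at most $R$ and lies within $2\tau$ of $\Theta^0$ in operator norm. Thus

$$\|\hat\Theta-\Theta^0\|_F\le\|\mathbf X(\dot B-B^0)\|_F+2\sqrt{2R}\,\tau.$$

Finally, $R\tau^2\le CNT\varepsilon_{NT}^2$ and $\phi\le2K\max_j|\mathbf X_{*,j}|^2/T$. ∎

### A.3 Proof of the lower bounds

**Proof of Theorem 3.3.** It suffices to prove each of the four terms separately. Let $\xi_t$ and $\eta_t$ be independent standard Gaussian white noises, independent of the errors. Write $A=A_1^0$ and $T_1=T+p$. I use the fact that $P(\chi_k^2<ck)\le1/20$ for all $k\ge1$ when $c$ is a small absolute constant.

*Step 1: Two models with the same law.* Put $J=\lfloor R/3\rfloor$ and $n_0=\lfloor N/(3J)\rfloor\ge K$. Use $J$ independent copies of the following system of $3n_0$ series, and let any remaining series be white noise.

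Let $\iota_1,\iota_2,\iota_3$ be the indicator vectors of three disjoint sets of $n_0$ coordinates. Set $a=\iota_1/\sqrt{n_0}$ and $b=\iota_2/\sqrt{n_0}$. Let $h$ equal $K^{-1/2}$ on $K$ coordinates of the third set and zero elsewhere. The vectors $a,b,h$ are orthonormal. Put $\kappa=1/2$.

Model I has $A=\kappa ah'$, $\Sigma_u=I$ and common component

$$\iota_1\xi_{t-1}+\iota_2\xi_t+\iota_3\eta_t.$$

Model II has $A=0$, common component

$$\iota_1\big(\xi_{t-1}+\kappa\sqrt{K/n_0}\,\eta_{t-1}\big)+\big(\iota_2+\kappa h/\sqrt{n_0}\big)\xi_t+\iota_3\eta_t,$$

and error covariance

$$\Sigma_u=I+\kappa^2aa'-\kappa(bh'+hb')-\kappa^2hh'/n_0.$$

The eigenvalues of this matrix lie in $[1/4,2]$, and both models belong to $\mathcal G(K,R)$.

In either model,

$$Y_t=Y_t^\circ+\iota_3\eta_t+\kappa\sqrt K\,a\,\eta_{t-1},$$

where $Y^\circ$ is a centered Gaussian process independent of $\eta$. Its two forms are

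$$\text{I: }\ Y_t^\circ=\iota_1\xi_{t-1}+\iota_2\xi_t+u_t+\kappa ah'u_{t-1},\qquad\text{II: }\ Y_t^\circ=\iota_1\xi_{t-1}+(\iota_2+\kappa h/\sqrt{n_0})\xi_t+u_t.$$

Both have

$$EY_t^\circ Y_t^{\circ\prime}=n_0(aa'+bb')+I+\kappa^2aa',\qquad EY_t^\circ Y_{t-1}^{\circ\prime}=n_0ab'+\kappa ah',$$

and zero autocovariances at longer lags. The data therefore have the same law in the two models. The two values of $B^0$ are $\kappa\sqrt J$ apart, so in one model any estimator errs by at least $\kappa\sqrt J/2$ with probability at least $1/2$. This gives the term $\sqrt{R/N}$.

Now couple the models so that they share the observed values of $Y^\circ$, and add the same independent $\eta$ to both. The data then coincide. In each copy, the $a$-coordinates of the two common components differ by $\kappa\sqrt K\eta_{t-1}$ plus a term independent of $\eta$. A noncentral $\chi^2$ variable stochastically dominates the central one. Hence the common components are at least $c\sqrt{KJT}$ apart with probability at least $19/20$. In one of the models, any estimator errs by half this distance with probability at least $19/40$. This gives the term $\sqrt{KR/N}$.

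*Step 2: A random sparsity pattern.* Call the first $\lfloor N/2\rfloor$ series sources and the others targets. Form $K$ disjoint groups of $g=\lfloor N/(2K)\rfloor\ge16$ sources. For each target $i$ and group $k$, choose a source $j(i,k)$ in that group uniformly and independently. Only the entries $A_{i,j(i,k)}$ will be nonzero, so $A^2=0$.

The number of targets that choose a given source is binomial with mean at most $4K$. By a Chernoff bound, with probability at least $1-1/N$,

$$\text{no source is chosen more than }7K+2\log N\text{ times.}\tag{A.9}$$

*Step 3: The sampling term for $B^0$.* Set $A_{i,j(i,k)}=\pm\alpha$ with independent fair signs, where $\alpha^2=c_0\log g/T_1$ and $c_0\le1/2$. Take $\Sigma_u=I$ and one factor $\xi_t$, with loading one on targets and zero on sources.

By Bandeira and van Handel (2016), the expected operator norm of an $N\times N$ matrix with fixed magnitudes and independent fair signs is at most $C(s_1+s_2+s_*\sqrt{\log N})$. Here $s_1$ and $s_2$ are the largest row and column norms, and $s_*$ is the largest magnitude. On (A.9) this is at most $C\alpha\sqrt{K+\log N}\le C\sqrt{c_0}$. For small $c_0$, the model therefore lies in $\mathcal G(K,R)$ with prior probability at least $19/20$.

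Fix $(i,k)$. Reveal the factor, the source errors, all signs and all other choices. The Kullback–Leibler divergence from the model with the coefficient $A_{i,j(i,k)}$ deleted is $T_1\alpha^2/2\le(\log g)/4$. By Fano's inequality, any guess of $j(i,k)$ is wrong with probability at least $1/2$.

Guess the position of the largest estimated magnitude in the group. Each wrong guess contributes at least $\alpha^2/2$ to $\|\check B-B^0\|_F^2$. The fraction of wrong guesses has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. On that event $\|\check B-B^0\|_F^2\ge NK\alpha^2/16$. Subtracting the prior probability $1/20$ of leaving the class proves the term $\sqrt{K\log(N/K)/T}$.

*Step 4: The sampling term for $\Theta^0$.* This step embeds in every target equation the sparse-mixture bound for linear functionals used by Collier et al. (2017) and Cai and Guo (2017). Put

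$$\alpha^2=\frac1{36}\left\{\frac{\log(1+g/(4K))}{T_1}\wedge\frac1{K^2}\right\}.$$

Draw independent fair bits $w_i\in\{0,1\}$ and set $A_{i,j(i,k)}=w_i\alpha$. Take $f_t^0=(\xi_t,\xi_{t-1})'$. Sources have loadings $(1,0)$, and target $i$ has loadings $(0,2-K\alpha w_i)$. The errors are independent, with variance one for sources and $1-K\alpha^2w_i$ for target $i$. On (A.9), since $T\ge\log^3N$,

$$\|A\|_{\rm op}^2\le\alpha^2K(7K+2\log N)\le1/4,$$

so the model lies in $\mathcal G(K,R)$.

Reveal $\xi$ and the vector $x_t$ of source errors. Let $\beta_i$ collect the coefficients of target $i$ on the sources. Then

$$Y_{it}-2\xi_{t-1}=\beta_i'x_{t-1}+u_{it}.$$

Given $(\xi,x)$, the target equations are independent under the prior. A best test of $w_i$ therefore uses only the $T_1$ pairs $(x_{t-1},Y_{it}-2\xi_{t-1})$. Given $\beta_i=\beta$, these pairs are i.i.d. $N(0,I+Q_\beta)$, where

$$Q_\beta=\begin{pmatrix}0&\beta\\\beta'&0\end{pmatrix}.$$

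Under $N(0,I)$, the product of the one-observation likelihood ratios for $\beta$ and $\tilde\beta$ has expectation

$$\det(I-Q_\beta Q_{\tilde\beta})^{-1/2}=(1-\beta'\tilde\beta)^{-1}.$$

For two independent draws with $w_i=1$, we have $\beta'\tilde\beta=\alpha^2V\le1/2$, where $V\sim\mathrm{Bin}(K,1/g)$. The $\chi^2$ divergence of the law under $w_i=1$ from the law under $w_i=0$ thus satisfies

$$1+\chi^2=E(1-\alpha^2V)^{-T_1}\le Ee^{2T_1\alpha^2V}=\Big(1+\frac{e^{2T_1\alpha^2}-1}{g}\Big)^K\le e^{1/4}.$$

The total variation distance is at most $\frac12(e^{1/4}-1)^{1/2}<1/3$. Every test of $w_i$ therefore errs with probability at least $1/3$.

Column $i$ of $\Theta^0$ equals $(2-K\alpha w_i)\boldsymbol\xi$, where $\boldsymbol\xi=(\xi_0,\dots,\xi_{T-1})'$. Guess $w_i$ by choosing the candidate nearer to $\check\Theta_{*,i}$. A wrong guess forces $|\check\Theta_{*,i}-\Theta_{*,i}^0|\ge K\alpha|\boldsymbol\xi|/2$. The fraction of wrong guesses has mean at least $1/3$, so it is at least $1/9$ with probability at least $1/4$.

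Discard the event that (A.9) fails and the event $|\boldsymbol\xi|^2<cT$, each of probability at most $1/20$. With probability at least $3/20$, the model is in the class and

$$\|\check\Theta-\Theta^0\|_F^2\ge cNTK^2\alpha^2.$$

Since $g\ge N/(4K)$, we have $\log(1+g/(4K))\ge\frac1{16}\log(1+N/K^2)$. This proves the remaining term. ∎
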